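# THE PRICE OF CURVATURE: A SHARP AMPLIFICATION LAW FOR HYPERBOLIC RESIDUAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much must a hyperbolic residual network amplify perturbations in order to compute a map that amplifies nothing? In Euclidean space, no amplification is needed. We determine the answer at curvature $-\kappa^2$, for inputs in a ball of radius $R$, depth $L$, and dimensionless residual displacement at most $z$. Once $Lz$ exceeds a quadratic function of $\kappa R$, the least hidden-state amplification with which every centered nonexpansive map can be computed is

$$\Theta\left(1+\frac{\kappa R}{\log(L\sinh z)}\right),$$

with absolute constants. At a fixed residual scale, bounded amplification therefore requires depth exponential in $\kappa R$, and exponential depth suffices. The lower bound holds for arbitrary residual fields and hidden dimensions, even with free isometries between layers. The upper bound rests on an explicit deformation in which all pairwise distances decrease. We also determine the effect of dimension. With input dimension $n$, hidden dimension $N\ge Cn$, and polynomial depth, the optimal log-amplification for a single leaky ReLU has order $\log(\kappa R)+n\kappa R/N$.

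## 1 INTRODUCTION

Signal propagation theory asks how a deep network can transform its input without greatly amplifying perturbations of its hidden states (Schoenholz et al., 2017; Pennington et al., 2017). In Euclidean space these goals are compatible. Every nonexpansive map of a ball is a composition of small nonexpansive residual steps in twice the dimension. The number of steps is proportional to the distance that points must travel.

Hyperbolic networks (Ganea et al., 2018) are motivated by hierarchical data, whose faithful embedding uses a radius that grows with the height of the hierarchy (Sarkar, 2011). Their intrinsic residual layers are maps $F_\ell(x)=\exp^\kappa_x(hV_\ell(x))$ (Katsman et al., 2023). Anonymous (2027) showed that sensitivity along an aligned reference trajectory is governed by the displacement $\kappa h\|V_\ell\|$ and by covariant damping. That work certifies a small neighborhood of one trajectory in a constrained architecture. It leaves open whether a network can remain stable on a whole dataset while computing a prescribed nonlinear map.

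We answer this question by optimizing over all residual fields. At distance $r$ from the origin, a step of displacement $z$ moves a point by only $O(e^{-\kappa r}\sinh z)$ in the Poincaré ball. Beyond the radius $\kappa^{-1}\log(L\sinh z)$, a network of depth $L$ can hardly change directions. To rearrange its data, it must bring them inside this radius and expand them again. The expansion amplifies perturbations.

The harder part is to show that nothing else must be paid. Shrinking the ball radially compresses transverse distances exponentially, and the Euclidean interpolation does not preserve monotonicity of hyperbolic distances. We construct replacements for both operations.

The paper makes three contributions.

1. We determine the optimal amplification up to absolute constants, jointly in curvature, radius, depth, and residual scale.
2. We prove that limited hidden dimension forces exponential amplification, and we match the order of the exponent.
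3. We show that the amplification law is attained, to arbitrary accuracy on compact sets, by tanh residual fields.

## 2 RELATED WORK

**Signal propagation and residual scaling.** Mean-field and spectral analyses describe Euclidean networks at initialization (Schoenholz et al., 2017; Pennington et al., 2017; Hayou et al., 2021). Jacobi fields give stability conditions for exponential-map steps (Ghirardelli et al., 2025; Anonymous, 2027). These results analyze a given family of layers. We ask what the best possible layers can achieve for a given target.

**Lipschitz networks.** Bartlett et al. (2018) factor smooth Euclidean bi-Lipschitz maps into near-identity layers. Murari et al. (2026b) prove universality of nonexpansive Euclidean residual networks for vector-valued targets. Murari et al. (2026a) construct nonexpansive Busemann layers on Hadamard manifolds. Our lower bounds apply to such layers whenever their displacement is bounded.

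**Complexity of hyperbolic representations.** Kratsios et al. (2023) bound the size of hyperbolic networks that embed trees. Van der Klis et al. (2026) show that a particular Lorentz layer needs exponentially many gradient updates to embed a deep hierarchy. Our obstruction concerns the number of layers and is independent of parameterization and training. We know of no earlier tradeoff of this kind between hyperbolic depth and amplification.

**Geometric tools.** The Euclidean interpolation mentioned above is the leapfrog lemma (Alexander, 1985; Bezdek & Connelly, 2002). We use it inside coordinate models. The fact that fractional powers of $\cosh d$ are again hyperbolic kernels is due to Monod & Py (2019). Our main deformation is inspired by the progressive folding of maps between trees (Stallings, 1983; Skora, 1989). The dimension reduction combines horizontal projection (Benjamini & Makarychev, 2009), small-ball estimates (Matoušek, 1990), and standard chaining.

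## 3 PRELIMINARIES

**Hyperbolic geometry.** We multiply all distances by $\kappa$ and work at curvature $-1$. Fix $n\ge2$ and totally geodesic inclusions $\mathbb H^n\subset\mathbb H^N\subset\mathbb H^\infty$ with common origin $o$. The last space is modeled on a separable Hilbert space. The input set is the closed ball $B\subset\mathbb H^n$ about $o$ of radius

$$\rho=\kappa R.$$

Write $d$ for distance, $r(x)=d(o,x)$, $G=\cosh d$, and $K=G-1=2\sinh^2(d/2)$. A hyperboloid point is $x=x_0(1,k_x)$, where $x_0=\cosh r(x)$ and $k_x$ is its Klein coordinate. We also use Poincaré coordinates $X$ and half-space coordinates $w$ with height $\eta$. The distance formulas are

$$G(x,y)=x_0y_0(1-k_x\cdot k_y),\qquad \sinh\frac d2=\frac{|X-Y|}{\sqrt{(1-|X|^2)(1-|Y|^2)}}=\frac{|w-w'|}{2\sqrt{\eta\eta'}},\tag{1}$$

with $1-|X|^2=\operatorname{sech}^2(r/2)$. For $\lambda\ge1$ and $t\ge0$,

$$\lambda\sinh t\le\sinh(\lambda t),\qquad \lambda\sinh t\le\sinh(t+\log\lambda).\tag{2}$$

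We use the following extension theorem (Valentine, 1944; Lang & Schroeder, 1997). *For $\lambda\ge1$, every $\lambda$-Lipschitz map from a subset of $\mathbb H^m$ to $\mathbb H^{m'}$ has a $\lambda$-Lipschitz extension to $\mathbb H^m$.* Unless stated otherwise, $c$ and $C$ are positive absolute constants.

**Residual dynamics and amplification.** A network of depth $L$ and hidden dimension $N$ consists of Lipschitz layers $F_\ell(x)=\exp_x(hV_\ell(x))$ on $\mathbb H^N$. Every Lipschitz map has this form, with $hV_\ell(x)=\log_xF_\ell(x)$. Put

$$\Phi_{k,\ell}=F_{\ell-1}\circ\cdots\circ F_k,\qquad \Phi=\Phi_{0,L},\qquad \Lambda=\max_{0\le k\le\ell\le L}\operatorname{Lip}(\Phi_{k,\ell}).$$

We call $\Lambda\ge1$ the *amplification*. For $C^1$ layers, it is the supremum of the intrinsic Jacobian norms of all blocks of consecutive layers.

The network has *displacement at most $z$* if $d(\Phi_{0,\ell}x,\Phi_{0,\ell+1}x)\le z$ for all $x\in B$ and all $\ell$. In the original units, this says $\kappa h\|V_\ell\|\le z$ along input trajectories.

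**Targets.** A *centered nonexpansive target* is a 1-Lipschitz map $f:B\to\mathbb H^n$ with $f(o)=o$. A network *computes* $f$ if $\Phi=f$ on $B$.

A bi-Lipschitz homeomorphism of $\mathbb H^n$ extends to a homeomorphism of the closed Poincaré ball (Bridson & Haefliger, 1999, III.H.3). We call it *non-Möbius* if it changes the cross-ratio

$$\chi=\frac{|X^1-X^2|\,|X^3-X^4|}{|X^1-X^3|\,|X^2-X^4|}$$

of some four distinct boundary points. Our running example is a leaky ReLU in one horizontal half-space coordinate, with $o=(0,\dots,0,1)$:

$$f_\star(w)=(\max\{w_1,w_1/2\},w_2,\dots,w_n).$$

By (1) and (2), $\frac12d(x,y)\le d(f_\star x,f_\star y)\le d(x,y)$. The map changes the cross-ratio of the points $-1,0,1,2$ on the first boundary axis from $1/4$ to $1/6$.

## 4 THE AMPLIFICATION LAW

Let $\Lambda^*(n,\rho,z,L)$ be the supremum, over centered nonexpansive targets $f$, of the infimum of $\Lambda$ over networks that compute $f$ with depth $L$ and displacement at most $z$. Any finite hidden dimension is allowed.

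Even the constant target requires $Lz\ge\rho$. We assume the somewhat stronger condition

$$Lz\ge C_0(1+\rho)^2,\tag{3}$$

where $C_0$ is a sufficiently large absolute constant.

**Theorem 4.1.** *For all $n\ge2$ and all $\rho,z,L$ satisfying (3),*

$$c\left(1+\frac{\rho}{\log(L\sinh z)}\right)\le\Lambda^*(n,\rho,z,L)\le C\left(1+\frac{\rho}{\log(L\sinh z)}\right).$$

For comparison, in Euclidean space consider the leapfrog path

$$x\mapsto\left((1-t)x+tf(x),\ \sqrt{t(1-t)}\,(x-f(x))\right).\tag{4}$$

It interpolates squared distances linearly, and each point travels at most $\pi R$. Kirszbraun's theorem then gives $\Lambda=1$ with $\lceil\pi R/(hv)\rceil$ steps of length at most $hv$. The unbounded term in Theorem 4.1 is therefore due to curvature.

We prove stronger forms of both inequalities.

**Theorem 4.2.** *Let $f$ be a non-Möbius bi-Lipschitz homeomorphism of $\mathbb H^n$. There are $c_f,\rho_f>0$ with the following property. If $\rho\ge\rho_f$, every network of depth $L$, hidden dimension $N$, and displacement at most $z$ with $\sup_Bd(\Phi,f)\le1$ satisfies*

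$$\Lambda\ge c_f\max\left\{\frac{\rho}{\log(\rho+L\sinh z)},\ \frac{e^{(n-1)\rho/N}}{L\sinh z}\right\}.$$

*This remains true if arbitrary isometries are inserted after the layers without counting toward the displacement. For $f=f_\star$, the constants are absolute.*

*Proof.* See Appendix A.1. □

The proof uses only distances between hidden states of actual inputs. Changing the layers away from those states cannot remove the amplification.

**Theorem 4.3.** *Assume (3), let $f$ be a centered nonexpansive target, and put $\Lambda_0=1+\rho/\log(L\sinh z)$.*

1. *Some network of depth $L$, displacement at most $z/2$, and finite hidden dimension computes $f$ with $\Lambda\le C\Lambda_0$.*
2. *Suppose also that $L\le e^\rho$ and $d(fx,fy)\ge\mu\,d(x,y)$ for some $\mu\ge e^{-\rho}$. For every $N\ge Cn$, some network of depth $L$, displacement at most $z$, and hidden dimension $N$ computes $f$ with*
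$$\Lambda\le C\mu^{-1}\Lambda_0\,e^{Cn\rho/N}.$$

*Proof.* See Appendices A.2 and B. □

The construction has three main stages. It first replaces $\cosh d(x,y)$ by $\cosh^\beta d(x,y)$, which brings the data within radius $\beta\rho+O(1)$. It then deforms this kernel into $\cosh^{\beta/20}d(fx,fy)$ with bounded amplification. Finally, it undoes the compression. Each point travels $O((1+\rho)e^{\beta\rho})$, and the last stage amplifies by $O(1/\beta)$. We take the largest $\beta$ that the depth permits.

*Proof of Theorem 4.1.* The upper bound is Theorem 4.3(1). For large $\rho$, apply Theorem 4.2 to $f_\star$, noting that (3) gives $\log(\rho+L\sinh z)\le2\log(L\sinh z)$. For bounded $\rho$, use $\Lambda\ge1$. □

### 4.1 NEURAL REALIZATION AND CONSEQUENCES

The lower bounds cover every parameterization. The upper bound can be realized by a standard one. Let $\mathcal P_{o\to x}$ denote parallel transport.

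**Proposition 4.4.** *In Theorem 4.3(1), fix $\varepsilon>0$ and a compact set $\Omega\subset\mathbb H^N$. There is a network of the same depth and hidden dimension, with residual fields*

$$V_\ell(x)=\mathcal P_{o\to x}\,W_\ell\tanh(A_\ell\log_ox+b_\ell),$$

*that has displacement at most $z$, satisfies $\sup_Bd(\Phi,f)\le\varepsilon$, and obeys $\|D\Phi_{k,\ell}\|_{\mathrm{op}}\le C\Lambda_0$ on $\Omega$ for all $k\le\ell$.*

*Proof.* See Appendix B.3. □

**Corollary 4.5.** *Assume (3).*

1. *Let $\lambda\ge C$. Every centered nonexpansive target can be computed with amplification at most $\lambda$ if $L\sinh z\ge e^{C\rho/\lambda}$. This is possible only if $L\sinh z\ge e^{c\rho/\lambda}$.*
2. *Fix $a>2$, and suppose $z\le1$, $L\le\rho^a$, and $N\ge Cn$. For large $\rho$, the least amplification needed to compute $f_\star$ in hidden dimension $N$ satisfies*
$$\log\Lambda=\Theta_a\left(\log\rho+\frac{n\rho}{N}\right).$$

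*Proof.* The first statement rearranges Theorem 4.1. For the second, Theorem 4.2 gives both $\log\Lambda\ge\frac12\log\rho$ and $\log\Lambda\ge n\rho/(2N)-a\log\rho-C$. A positive combination gives the lower bound. Theorem 4.3(2) gives the upper bound. □

## 5 CONCLUSIONS AND FUTURE WORK

Depth and residual scale control the optimal amplification through the single quantity $\log(L\sinh z)$. Up to constants, this is the largest value of $\kappa R$ at which networks of bounded amplification can compute every centered nonexpansive map. Beyond it, amplification grows linearly if the hidden dimension is large. It grows exponentially if the hidden dimension is proportional to the input dimension and $L\sinh z$ is subexponential.

It remains to find the optimal hidden dimension for noninjective targets, and to decide whether training finds networks that follow the compression strategy. Other symmetric spaces, which contain both flat and negatively curved directions, may obey different laws.

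## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## A MISSING PROOFS

### A.1 THE LOWER BOUNDS

*Proof of Theorem 4.2.* Constants in this proof may depend on $f$.

If isometries $U_\ell$ follow the layers, apply $(U_{\ell-1}\cdots U_0)^{-1}$ to all hidden states at depth $\ell$. Consecutive states are then at distance at most $z$, and distances within each depth are unchanged. By (1), cross-ratios are also unchanged.

Let $X_\ell(x)$ and $r_\ell(x)$ be the Poincaré coordinate and radius of the resulting state. Since $r_{\ell+1}\ge r_\ell-z$, equation (1) gives

$$|X_{\ell+1}(x)-X_\ell(x)|\le\frac{\sinh(z/2)}{\cosh(r_\ell/2)\cosh(r_{\ell+1}/2)}\le4e^{-r_\ell(x)}\sinh z.\tag{5}$$

Write $A=L\sinh z$ and $\tau(x)=\sum_\ell|X_{\ell+1}(x)-X_\ell(x)|$.

**Some input must move.** Choose boundary points $\xi_1,\dots,\xi_4$ whose cross-ratio is changed by $f$. For small $\delta>0$, define

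$$\Sigma_i=\{x\in B:r(x)=\rho,\ |X_0(x)-\xi_i|\le\delta\}.$$

Take $\delta$ small enough that $|\xi_i-\xi_j|\ge5\delta$ for $i\ne j$, and $\rho$ large enough that $1-\tanh(\rho/2)\le\delta/2$. For sufficiently small $\delta$, we claim that

$$\max_i\tau(x^i)>\delta\qquad\text{whenever }x^i\in\Sigma_i,\ i=1,\dots,4.\tag{6}$$

Otherwise each $X_L(x^i)$ is within $2\delta$ of $\xi_i$, so the output cross-ratio tends to $\chi(\xi_1,\dots,\xi_4)$ as $\delta\to0$. On the other hand, $f(x^i)\to f(\xi_i)$, and hyperbolic unit balls approaching the boundary have vanishing Euclidean diameter. Thus the output cross-ratio tends to $\chi(f\xi_1,\dots,f\xi_4)$. Both limits are uniform over networks, which proves (6).

For $f_\star$, the number $\delta$ is absolute. Indeed, $f_\star$ is Euclidean 1-Lipschitz in half-space coordinates, and the change of model has absolute bi-Lipschitz constants on $\{|w|\le3\}$.

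**The first bound.** Let $x^i$ be the point at radius $\rho$ on the ray toward $\xi_i$, and put $r_*=\log(4A/\delta)$. By (5) and (6), there is a first depth $\ell$ at which $r_\ell(x^i)\le r_*$ for some $i$. Up to that depth, each of the four points has moved at most $\delta$ in Poincaré coordinates.

Choose distinct $j,j'\ne i$, and consider the path from $x^j$ through $o$ to $x^{j'}$ along the two rays. Its image at depth $\ell$ has hyperbolic length at most $2\Lambda\rho$. The endpoints of the image are at Euclidean distance at least $\delta$. At radius $r$, the Euclidean length element is at most $2e^{-r}$ times the hyperbolic one. Hence some point $y$ on the path satisfies

$$r_\ell(y)\le\log(4\Lambda\rho/\delta).$$

The rays meet at fixed positive angles, so $d(x^i,y)\ge\rho-C$ by (1). Since $f$ is bi-Lipschitz, for large $\rho$ we obtain

$$c\rho\le d(\Phi x^i,\Phi y)\le\Lambda\big(r_\ell(x^i)+r_\ell(y)\big)\le\Lambda\log\frac{16A\Lambda\rho}{\delta^2}.$$

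If $\Lambda\le\rho$, the logarithm is at most $C\log(\rho+A)$, and the first bound follows. If $\Lambda>\rho$, it is immediate.

**The second bound.** Points at radius $\rho$ in unit directions $\omega,\omega'$ satisfy $\sinh(d/2)=\frac12|\omega-\omega'|\sinh\rho$. Euclidean packing therefore gives $J\ge(ce^\rho)^{n-1}$ points in each $\Sigma_i$ with mutual distances at least $3\operatorname{Lip}(f^{-1})$. Their outputs are 1-separated. Consequently, their hidden states are $1/\Lambda$-separated at every depth.

Up to a common normalization, the volume of a ball of radius $t$ in $\mathbb H^N$ lies between $t^N$ and $\sinh^Nt$. Thus at most

$$\big(2\Lambda\sinh(t+1/2)\big)^N\le(2\Lambda e^t)^N$$

of these $J$ states have radius at most $t$. The $j$th smallest radius $r$ satisfies $e^{-r}\le2\Lambda j^{-1/N}$. Since $N\ge2$, the average of $e^{-r_\ell}$ over the $J$ points is at most $4\Lambda J^{-1/N}$.

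By (5), each $\Sigma_i$ contains a point with $\tau\le16A\Lambda J^{-1/N}$. Now (6) gives $\Lambda A\ge\delta J^{1/N}/16\ge ce^{(n-1)\rho/N}$. □

### A.2 THE DEFORMATION

A *configuration* is a map $P:B\to\mathbb H^\infty$. Write $d_P(x,y)=d(Px,Py)$, and define $G_P,K_P$ accordingly. New coordinates are always placed in fresh orthogonal summands of the Hilbert space.

A path of configurations has *length at most $\mathcal L$* if it can be parameterized by an interval of length $\mathcal L$ so that every point has speed at most one. It has *cost at most $\lambda$* if, for every partition, $d_{P_{t_{i+1}}}\le\lambda_id_{P_{t_i}}$ for numbers $\lambda_i\ge1$ with $\prod_i\lambda_i\le\lambda$.

For $0<\beta\le1/2$, expand

$$(1-t)^\beta=1-\sum_{j\ge1}a_jt^j,\qquad 0\le a_j\le1/j.$$

For $0\le\theta\le\pi/2$, let $E^\beta_\theta(x)$ be the point with Klein coordinate

$$\left(\cos\theta\;k_x,\ \sin\theta\;\big(\sqrt{a_j}\,k_x^{\otimes j}\big)_{j\ge1}\right).$$

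Then $E^\beta_0$ is the inclusion. By (1), the map $\iota_\beta=E^\beta_{\pi/2}$ fixes $o$ and satisfies $G_{\iota_\beta}=G^\beta$. In particular, $\iota_\beta(B)$ lies within radius $\beta\rho+\log2$.

**Lemma A.1 (Compression).** *The distances $d_{E^\beta_\theta}$ are nonincreasing in $\theta$ and lie between $\beta d$ and $d$. In the parameter $u=\log(\theta+e^{-\rho})$, whose range has length at most $1+\rho$,*

$$\sinh\frac{d(E^\beta_\theta x,E^\beta_{\theta'}x)}2\le3e^{\beta\rho}\sinh\frac{|u-u'|}2.\tag{7}$$

*In particular, the path has length at most $3(1+\rho)e^{\beta\rho}$.*

*Proof.* Put $\lambda=\tan^2\theta$ and $\Psi(t)=t+\lambda t^\beta$. Then

$$G_{E^\beta_\theta}(x,y)=\frac{\Psi(1-k_x\cdot k_y)}{\sqrt{\Psi(1-|k_x|^2)\Psi(1-|k_y|^2)}}.$$

The function $\partial_\lambda\log\Psi(t)=(t^{1-\beta}+\lambda)^{-1}$ is decreasing and convex in $t$. Also, $1-k_x\cdot k_y$ is at least the average of $1-|k_x|^2$ and $1-|k_y|^2$. Hence the displayed kernel is nonincreasing in $\lambda$. It runs from $G$ to $G^\beta\ge\cosh(\beta d)$.

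Fix $x$, and put $v=1/x_0\ge e^{-\rho}$ and $Y_\theta^2=v^2\cos^2\theta+v^{2\beta}\sin^2\theta$. By (1) and Cauchy–Schwarz,

$$\cosh d(E^\beta_\theta x,E^\beta_{\theta'}x)=\frac{1-\cos(\theta-\theta')+v^2\cos\theta\cos\theta'+v^{2\beta}\sin\theta\sin\theta'}{Y_\theta Y_{\theta'}}\le1+\frac{(\theta-\theta')^2}{2Y_\theta Y_{\theta'}}.$$

Moreover, $Y_\theta\ge\max\{v,v^\beta\sin\theta\}\ge\frac13e^{-\beta\rho}e^u$. Substituting $\theta-\theta'=e^u-e^{u'}$ proves (7). □

The next lemma joins configurations whose radii nearly agree.

**Lemma A.2 (Bridge).** *Suppose $P,P'$ take values within radius $r_0$, with $K_{P'}\le3K_P$ and $|r(Px)-r(P'x)|\le2$ for all $x$. There is a path $(P_t)_{0\le t\le1}$ from $P$ to $P'$ of cost at most $C$ and length at most $2\pi e^{r_0}$. It satisfies $K_{P_t}\ge e^{-4}(1-t)K_P$.*

*Proof.* Apply the interpolation (4) to the Poincaré coordinates $X,X'$ of $P,P'$:

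$$X_t=\left((1-t)X+tX',\ \sqrt{t(1-t)}\,(X-X')\right).$$

Both $e_t=|X_t(x)-X_t(y)|^2$ and $\omega_t(x)=1-|X_t(x)|^2$ are affine in $t$, and $K_{P_t}=2e_t/(\omega_t(x)\omega_t(y))$. The hypotheses give $e^{-2}\le\omega_1/\omega_0\le e^2$ and $e_1\le3e^4e_0$. This proves the lower bound on $K_{P_t}$. It also gives

$$\partial_t\log K_{P_t}\le3e^4+2e^2$$

wherever $K_{P_t}>0$. By (2), $d_{P_t}\le e^{C(t-s)}d_{P_s}$ for $s\le t$.

With $t=\sin^2(\theta/2)$ and $0\le\theta\le\pi$, the Euclidean speed is $|X-X'|/2\le1$. The hyperbolic speed is therefore at most $2/\omega_t\le2e^{r_0}$. □

We now smooth the target in the radial direction only, which keeps the constants independent of dimension. Let $T=\tanh r\,\partial_r$ be the gradient of the convex function $\log\cosh r$. For a function of two points, $T_1$ and $T_2$ denote differentiation along $T$ in the respective arguments.

**Lemma A.3 (Radial smoothing).** *For every centered nonexpansive $f$, there is a centered nonexpansive $g$, differentiable along $T$, such that $d(fx,gx)\le1$ and*

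$$\left|(x_0^2T_1+y_0^2T_2)\log G_g(x,y)\right|\le20(x_0^2+y_0^2)\big(1-G(x,y)^{-1/2}\big).\tag{8}$$

*Proof.* Use half-space coordinates on the target. A map $w$ with height $\eta$ is $\lambda$-Lipschitz exactly when

$$|w(x)-w(y)|\le2\sinh(\lambda d(x,y)/2)\sqrt{\eta(x)\eta(y)}.\tag{9}$$

By Cauchy–Schwarz, this condition is preserved under Euclidean averages of maps.

The flow $\sigma_u$ of $-T$ is nonexpansive for $u\ge0$, fixes $o$, and has speed at most one. Define

$$g=\int_0^1f\circ\sigma_u\,du.$$

This map is centered and nonexpansive. Hyperbolic balls are Euclidean convex, so $d(fx,gx)\le1$. Differentiating along the flow gives $W:=Tg=f-f\circ\sigma_1$.

Let $\eta$ be the height of $g$. Nonexpansiveness gives $|W|\le\eta$. The heights of $f$ and $f\circ\sigma_1$ are at most $e\eta$, because the logarithm of the height is 1-Lipschitz. Thus (9) gives

$$|W(x)-W(y)|\le4e\sinh(d/2)\sqrt{\eta(x)\eta(y)}.$$

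Differentiating $G_g=1+|g(x)-g(y)|^2/(2\eta(x)\eta(y))$, we find

$$|(T_1+T_2)G_g|\le(4e+2)K\le13K.$$

We also have $|T_iG_g|\le\sinh d_g\le\min\{G_g,\sinh d\}$.

Put $S=x_0^2+y_0^2$. Since $\log\cosh r$ is 1-Lipschitz, $|x_0^2-y_0^2|\le S\tanh d$. Write

$$x_0^2T_1+y_0^2T_2=\tfrac S2(T_1+T_2)+\tfrac{x_0^2-y_0^2}2(T_1-T_2).$$

Using $\tanh d\sinh d\le2K$, we bound the left side of (8) by $9SK$. The bounds $|T_iG_g|\le G_g$ also bound it by $S$. Finally, $\min\{1,9K\}\le20(1-(1+K)^{-1/2})$, by concavity, monotonicity, and evaluation at $K=1/9$. □

The following lemma is the central step. It introduces the target progressively, from the origin outward.

**Lemma A.4 (Monotone sweep).** *Let $0<\beta\le1/2$ and $\gamma=\beta/20$. There is a path $(Q_s)_{0\le s\le1}$ with $G_{Q_0}=G^\beta$ and $Q_1=\iota_\gamma\circ g$ along which all pairwise distances are nonincreasing. Its length is at most $\sqrt2(\rho+2)e^{\beta\rho}$. Moreover, $\cosh r(Q_sx)\le x_0^\beta$, with equality at $s=0$.*

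*Proof.* Regard $\varphi=\iota_\gamma\circ g$ as a hyperboloid-valued map. Let $\pi_s$ multiply Klein coordinates by $s$, and write $p=\pi_sx$ and $q=\pi_sy$. With the coefficients $a_j$ belonging to $\beta$, define

$$Q_s(x)=\left((x_0/p_0)^\beta\varphi(p),\ \zeta_s(x)\right),\qquad \zeta_s(x)=x_0^\beta\left(\sqrt{a_j(1-s^{2j})}\;k_x^{\otimes j}\right)_{j\ge1},\tag{10}$$

where the coordinates $\zeta_s$ are spacelike. Summing the series shows that minus the Lorentz product of $Q_s(x)$ and $Q_s(y)$ is

$$G(x,y)^\beta-(x_0y_0)^\beta\mathcal E_s,\qquad \mathcal E_s=(1-s^2k_x\cdot k_y)^\beta-(p_0q_0)^{-\beta}G_\varphi(p,q).\tag{11}$$

For $x=y$, we have $\mathcal E_s=0$. Hence $Q_s(x)$ lies on the hyperboloid, and (11) equals $G_{Q_s}$. The endpoint statements follow from (10) and (11). The radius bound follows from $\varphi(p)_0\le p_0^\gamma\le p_0^\beta$.

**Monotonicity.** We show that $\mathcal E_s$ is nondecreasing. Evaluate all kernels below at $(p,q)$, and put $S=p_0^2+q_0^2$. We have

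$$s\partial_sp=p_0^2T(p),\qquad s\partial_s\log p_0=p_0^2-1,\qquad s^2k_x\cdot k_y=1-\frac G{p_0q_0}.$$

Since $G_\varphi=G_g^\gamma$, differentiation gives

$$\begin{aligned}(p_0q_0)^\beta s\partial_s\mathcal E_s={}&\beta\big(SG_\varphi-2p_0q_0G^{\beta-1}\big)+2\beta\big(G^\beta-G_\varphi\big)\\&-\gamma G_\varphi\,(p_0^2T_1+q_0^2T_2)\log G_g.\end{aligned}$$

The second term is nonnegative. Since $2p_0q_0\le S$, $\beta\le1/2$, and $G_\varphi\ge1$, the first term is at least $\beta SG_\varphi(1-G^{-1/2})$. By (8) and $20\gamma=\beta$, this bounds the absolute value of the third term. Thus $\partial_s\mathcal E_s\ge0$.

**Length.** Put $m=\tanh\rho$ and $b=(x_0/p_0)^\beta\le e^{\beta\rho}$. The squared speed is

$$-(\partial_sb)^2+b^2\|\partial_s\varphi(p)\|^2+|\partial_s\zeta_s|^2.$$

Since $\varphi$ is nonexpansive, $\|\partial_s\varphi(p)\|\le(1-s^2m^2)^{-1}$. Using $1-s^{2j}\ge js^{2j-2}(1-s^2)$ and $ja_j\le1$, we get

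$$|\partial_s\zeta_s|^2=x_0^{2\beta}\sum_{j\ge1}\frac{a_jj^2s^{4j-2}|k_x|^{2j}}{1-s^{2j}}\le\frac{e^{2\beta\rho}}{(1-s^2)(1-s^2m^2)}.$$

The speed is therefore at most $\sqrt2e^{\beta\rho}[(1-s^2)(1-s^2m^2)]^{-1/2}$, uniformly in $x$. Substituting $s=\tanh v$ gives

$$\int_0^1\frac{ds}{\sqrt{(1-s^2)(1-s^2m^2)}}\le\int_0^\infty\min\left\{1,\frac{\cosh\rho}{\cosh v}\right\}dv\le\rho+2.\qquad\square$$

**Proposition A.5.** *Let $0<\beta\le1/2$ and $\gamma=\beta/20$. For every centered nonexpansive $f$, there is a path from the inclusion of $B$ to $\iota_\gamma\circ f$ of cost at most $C$ and length at most $C(1+\rho)e^{\beta\rho}$. Every configuration $P$ before the endpoint satisfies $d_P\ge c_Pd$ for some $c_P>0$.*

*Proof.* We add coordinates that retain the information lost in smoothing. Write $(1-t)^{-\beta}=\sum_{j\ge0}b_jt^j$, where $0\le b_j\le1$. The unit vectors $\vartheta(x)=x_0^{-\beta}(\sqrt{b_j}\,k_x^{\otimes j})_{j\ge0}$ satisfy $\vartheta(x)\cdot\vartheta(y)=G^{-\beta}$. Hence $\widehat Q_s=(\sqrt2Q_s,\vartheta)$ lies on the hyperboloid, and

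$$K_{\widehat Q_s}=2K_{Q_s}+1-G^{-\beta}.\tag{12}$$

This change preserves monotonicity, multiplies speeds by $\sqrt2$, and increases radii by at most one. We concatenate the paths

$$\text{inclusion}\longrightarrow\iota_\beta\longrightarrow\widehat Q_0\longrightarrow\widehat Q_1\longrightarrow\iota_\gamma\circ f.$$

The first comes from Lemma A.1 and the third from Lemma A.4. The other two are bridges with $r_0=\beta\rho+2$. Their endpoint radii differ by at most two, so it remains to compare kernels.

For the first bridge, $K_{\widehat Q_0}\le3(G^\beta-1)=3K_{\iota_\beta}$. For the second, if $d(x,y)\le1$, then

$$G_f^\gamma-1\le G^\beta-1\le2(1-G^{-\beta})\le2K_{\widehat Q_1}.$$

If $d(x,y)\ge1$, use $G_f\le e^2G_g$ to obtain

$$G_f^\gamma-1\le e^{2\gamma}(G_g^\gamma-1)+e^{2\gamma}-1\le K_{\widehat Q_1}.$$

Here $e^{2\gamma}\le2$ and $e^{2\gamma}-1\le\beta/9\le1-G^{-\beta}$. Thus Lemma A.2 applies twice. The last assertion follows from Lemmas A.1 and A.2, equation (12), and boundedness of all configurations. □

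## B FINITE DEPTH, FINITE DIMENSION, AND NEURAL FIELDS

### B.1 FROM PATHS TO LAYERS

**Lemma B.1.** *Let $P_0,\dots,P_m:B\to\mathbb H^N$ satisfy $d/a\le d_{P_j}\le bd$, where $a\ge1$. There are layers $F_j$ with $F_j\circ P_j=P_{j+1}$ such that every nonempty block is $ab$-Lipschitz.*

*Proof.* Extend $P_j^{-1}$ and compose with nearest-point projection onto $B$. This gives an $a$-Lipschitz map $\mathcal R_j:\mathbb H^N\to B$ with $\mathcal R_j\circ P_j=\mathrm{id}$. Set $F_j=P_{j+1}\circ\mathcal R_j$. The block from $j$ to $j'$ equals $P_{j'}\circ\mathcal R_j$. □

**Lemma B.2.** *Let $P,P'$ each be a configuration from Proposition A.5, a map $E^\beta_\theta$, or a map $E^\beta_\theta\circ f$. Each may be followed by an orthogonal projection of the Poincaré ball. In Poincaré or half-space coordinates, each of the sets*

$$\{P(x)\},\qquad\{P'(x)-P(x)\},\qquad\left\{\frac{P(x)-P(y)}{d(x,y)}:x\ne y\right\}$$

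*has an $\varepsilon$-net of size at most $(M/\varepsilon)^{9n}$ for $0<\varepsilon\le1$, where $M=e^{C(1+\rho)}$.*

*Proof.* Each configuration has the form $\mathcal A\circ u$. Here $u(x)$ lists the Klein coordinates of $x$, $f(x)$, and $g(\pi_sx)$ for one fixed $s$. The map $u$ is 2-Lipschitz and takes values in the convex set $U=\{|k|\le\tanh\rho\}^3\subset\mathbb R^{3n}$.

The explicit formulas define $\mathcal A$ on all of $U$. They use a bounded number of sums, products, bounded linear maps, and bounded powers of scalars lying in $[e^{-C(1+\rho)},e^{C(1+\rho)}]$. They also use series $(c_jk^{\otimes j})_j$ with $|c_j|\le1$, whose derivatives of order at most two are bounded by $C(1-\tanh\rho)^{-3}$. Thus $\mathcal A$ and its first two derivatives are bounded by $e^{C(1+\rho)}$.

The difference quotient equals

$$\int_0^1D\mathcal A\big((1-t)u(y)+tu(x)\big)[v]\,dt,\qquad v=\frac{u(x)-u(y)}{d(x,y)}.$$

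This is an $e^{C(1+\rho)}$-Lipschitz function of $(u(x),u(y),v)$, which lies in a ball of absolute radius in $\mathbb R^{9n}$. The other two sets are similar images with fewer parameters. The Euclidean covering bound finishes the proof. □

*Proof of Theorem 4.3(1).* If $z\ge4\rho$, use one layer extending $f$, followed by identity layers. Otherwise (3) gives $L\ge C_0$. We distinguish two cases, using

$$\log(L\sinh z)\le\log(Lz)+z.$$

**Case $z\le\log(Lz)$.** Take $\beta=\min\{1/2,\log(Lz)/(4\rho)\}$ and $\gamma=\beta/20$. Follow the path of Proposition A.5, and then $E^\gamma_\theta\circ f$ as $\theta$ decreases to zero. Subdivide into steps of displacement at most $z/2$. By (3), the number of steps is at most

$$2+\frac{C(1+\rho)(Lz)^{1/4}}z\le2+CC_0^{-1/2}L\le L.$$

**Case $z>\log(Lz)$.** We may assume $C_0\ge e^9$, so $z\ge9$. Take $\gamma=\beta=\min\{1/2,z/(16\rho)\}$. Follow $E^\beta_\theta$, pass from $\iota_\beta$ to $\iota_\beta\circ f$ in one nonexpansive step, and return along $E^\beta_\theta\circ f$. Use increments $|u-u'|\le z/8$. By (2) and (7), their displacement is at most $z/8+2\beta\rho+2\log3\le z/2$. The middle step has displacement at most $2(\beta\rho+\log2)\le z/2$. There are at most $3+16(1+\rho)/z\le L$ steps.

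In both cases $1/\gamma\le C\Lambda_0$. We have obtained a chain $P_0,\dots,P_m=\iota_\gamma\circ f$ with

$$d_{P_{i+1}}\le\lambda_id_{P_i},\qquad\lambda_i\ge1,\qquad\prod_i\lambda_i\le C.$$

It is followed by a chain $E_j\circ f$, where $E_0=\iota_\gamma$, the last $E_j$ is the inclusion, and $\gamma d\le d_{E_j}\le d$.

Let $\Pi$ be a finite-rank orthogonal projection of the Poincaré ball that fixes $\mathbb H^n$. By (1), it is nonexpansive, so it does not increase displacements. By Lemma B.2, the values and difference quotients of our finitely many configurations form a precompact set. We may choose $\Pi$ uniformly close to the identity on this set.

For $P_i$ with $i<m$, and for every $E_j$, the norms of the difference quotients are bounded below and the values stay away from the boundary. By (1) and (2), we may therefore arrange

$$d_{\Pi P}\ge2^{-1/m}d_P$$

for all these configurations simultaneously.

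Extend each map $\Pi P_i(x)\mapsto\Pi P_{i+1}(x)$ to a $2^{1/m}\lambda_i$-Lipschitz layer. Every block of these layers is $2C$-Lipschitz. For the remaining layers, apply Lemma B.1 to the maps $\Pi E_j$, with $a=2/\gamma$ and $b=1$. The resulting network computes $f$ with $\Lambda\le C/\gamma$. Add identity layers to reach depth $L$. □

### B.2 PRESCRIBED HIDDEN DIMENSION

**Lemma B.3.** *Let $H\ge1$. Suppose a subset $\mathcal T$ of a Euclidean space has an $\varepsilon2^{-j}$-net of size at most $e^{H(j+1)}$ for every $j\ge0$. For every $m\ge1$, there is a linear map $A$ into $\mathbb R^m$ such that*

$$\alpha^{-1}|v|-\varepsilon\le|Av|\le|v|+\varepsilon\quad(v\in\mathcal T),\qquad\alpha=Ce^{2H/m}.$$

*Proof.* Let $\Gamma$ have independent centered Gaussian entries of variance $1/m$. For fixed $v\ne0$, the standard chi-square bounds give

$$\Pr\big(|\Gamma v|>(1+\sqrt{2t/m})|v|\big)\le e^{-t},\qquad\Pr\big(|\Gamma v|<\delta|v|\big)\le(\sqrt e\,\delta)^m.$$

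Let $v_j$ approximate $v$ in the $j$th net. Apply the second inequality to the first net, with $\delta=e^{-1/2-(H+2)/m}$. Apply the first inequality with $t=5H(j+1)$ to that net when $j=0$, and to the at most $e^{2H(j+1)}$ differences $v_j-v_{j-1}$ when $j\ge1$. The total failure probability is less than one.

Outside the failure event, summing over $j$ gives

$$\delta|v_0|\le|\Gamma v_0|\le b|v_0|,\qquad|\Gamma(v-v_0)|\le b\varepsilon,$$

with $b=C(1+\sqrt{H/m})$. Take $A=\Gamma/(2b)$. □

*Proof of Theorem 4.3(2).* The case $z\ge4\rho$ again needs one layer. Otherwise $C_0\le L\le e^\rho$, so $\rho$ is large, and $z\ge1/L\ge e^{-\rho}$.

Let $P_\ell=\Phi_{0,\ell}|_B$ for the network constructed in part (1). Its construction and amplification bound give

$$\frac{\mu}{C\Lambda_0}\,d\le d_{P_\ell}\le Cd.$$

Choose half-space coordinates whose point at infinity belongs to $\partial\mathbb H^n$. Write $P_\ell=(w_\ell,\xi_\ell)$, where $w_\ell$ consists of the $n$ original coordinates, including the height. Then $\xi_0=\xi_L=0$.

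After increasing $M=e^{C\rho}$, all heights lie in $[M^{-1},M]$. By (1), we may also assume

$$|P_\ell(x)-P_\ell(y)|\ge M^{-2}d(x,y).\tag{13}$$

Let $\mathcal T$ consist of all vectors $(\xi_\ell(x)-\xi_\ell(y))/d(x,y)$ and $\xi_{\ell+1}(x)-\xi_\ell(x)$. By Lemma B.2 and $L\le e^\rho$, Lemma B.3 applies with $\varepsilon=M^{-4}$, $H=Cn\rho$, and $m=N-n$. For $N\ge Cn$, it gives

$$\alpha\le Ce^{Cn\rho/N},\qquad2\alpha\le M^2.$$

Put $\widetilde P_\ell=(w_\ell,A\xi_\ell)$. By (13), the additive error in each difference quotient is at most $1/(2\alpha)$ times its norm. Heights are unchanged. Thus (1) and (2) give

$$\frac{d_{P_\ell}}{2\alpha}\le d_{\widetilde P_\ell}\le2d_{P_\ell}.$$

Each displacement increases by at most $M\varepsilon\le z/2$. The endpoints are still the inclusion and $f$. Applying Lemma B.1 to the whole chain gives $\Lambda\le C\alpha\Lambda_0/\mu$. □

### B.3 SMOOTH AND NEURAL LAYERS

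*Proof of Proposition 4.4.* We first make the layers of Theorem 4.3(1) smooth.

Given a $\lambda$-Lipschitz map $F$, average $F\circ U$ in half-space coordinates over isometries $U$, using a smooth probability density supported near the identity. The result is smooth and is $\lambda$-Lipschitz by (9). It converges locally uniformly to $F$ as the support shrinks. This treats the layers controlled by a product of Lipschitz constants.

The remaining layers have the form $E_{j+1}\circ\mathcal R_j$, where we suppress $\Pi$. Each $E_j$ is a smooth embedding of a neighborhood of $B$. For small $\delta$, its tubular projection defines a smooth left inverse $\mathcal R^0_j$ on the $\delta$-neighborhood of $E_j(B)$, with derivative norm at most $3/\gamma$. On that neighborhood, $d(\mathcal R_j^0,\mathcal R_j)\le5\delta/\gamma$.

Let $\mathcal R_j^1$ be a smoothing of $\mathcal R_j$ that is within $\delta$ of it on this neighborhood. Choose a smooth cutoff $\psi$ supported there, equal to one near $E_j(B)$, with $\|D\psi\|\le C/\delta$. In half-space coordinates, put

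$$\mathcal R'_j=\psi\mathcal R_j^0+(1-\psi)\mathcal R_j^1.$$

This map is smooth and $C/\gamma$-Lipschitz, and $\mathcal R'_j\circ E_j=\mathrm{id}$ on $B$.

Let $\nu:\mathbb H^n\to B$ be a smooth nonexpansive radial map that moves points of $B$ by at most $\delta$. Use the layers $E_{j+1}\circ\nu\circ\mathcal R'_j$. Their blocks are $E_{j'}\circ\nu^{j'-j}\circ\mathcal R'_j$, so they are $C/\gamma$-Lipschitz. As $\delta$ and the smoothing scales tend to zero, all layers converge locally uniformly to the original ones.

Finally, one-hidden-layer tanh networks approximate any smooth Euclidean map in $C^1$ on compact sets (Hornik, 1991). Apply this to $h^{-1}\mathcal P_{x\to o}\log_xF_\ell(x)$ as a function of $\log_ox$. There are finitely many blocks, and composition is continuous in the local $C^1$ topology. Sufficiently accurate approximations therefore satisfy the stated error and derivative bounds. The original displacement was at most $z/2$, so the new one is at most $z$. □

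## C LIMITATIONS

The results concern representation of a target on an entire ball. They do not address training or generalization, and we report no experiments. A sparse dataset can be easier than the ball containing it. The constants are not optimized, and the upper bounds leave open the range $\rho\lesssim Lz\lesssim\rho^2$.

Amplification includes finite perturbations of hidden states. For smooth layers, the lower bounds force a large block Jacobian somewhere on a geodesic between two hidden states. That point need not itself lie on an input trajectory. In the constructions, displacement is bounded along input trajectories and may be larger elsewhere.

The explicit hidden-dimension bound requires a bi-Lipschitz target, and we do not bound the number of tanh units. Architectures that change curvature between layers, or use non-isometric layers of unbounded displacement, fall outside the lower bounds.
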